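# Non-Lipschitz Optimization with Generalized Orthogonality Constraints: A Restarted Augmented Lagrangian Method and the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Zhang, Chu and Liao studied an augmented Lagrangian scheme for problems with linear and generalized orthogonality constraints. They proved that the limit points of a bounded run are Karush–Kuhn–Tucker (KKT) points, assuming locally Lipschitz nonsmooth terms and a coefficient matrix of full row rank. Later results for non-Lipschitz terms require a qualification condition at the limit. We modify the scheme so that the penalty is reset whenever a sufficiently better feasible point is found. We assume that the terms of the objective are continuous and bounded below, and that the smooth term has a locally Lipschitz gradient. If the nonsmooth terms have local modulus of continuity $o(\sqrt t)$ and satisfy a condition on their cusps, then every limit point is a KKT point, with no qualification condition. All locally Lipschitz functions are covered, as are the $\ell_p$, group $\ell_p$ and Schatten-$p$ penalties with $1/2<p<1$. The rank assumption is removed at the price of one explicit extra multiplier. An example on a Stiefel manifold shows that the result fails for $p\le 1/2$, and that the original stopping rule allows non-KKT limits for every $p\in(0,1)$.

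**Keywords** Generalized orthogonality constraints · Augmented Lagrangian scheme · Non-Lipschitz penalty · Qualification condition

## 1 Introduction

The subject of this paper is the problem

$$\min_{X,Y}\ \phi(X,Y):=f(X)+g(Y)+h(X,Y)\quad\text{s.t.}\quad AX+BY=C,\quad X^TMX=I_q. \tag{1}$$

Here $X\in\mathbb R^{n\times q}$, $Y\in\mathbb R^{m\times q}$ and $M\succeq0$. The function $h$ is smooth, while $f$ and $g$ may be nonconvex and nonsmooth. We assume that their values and proximal maps can be computed exactly.

Nonsmooth problems with orthogonality constraints have been treated by splitting [16], manifold proximal gradient [8], ADMM [24] and augmented Lagrangian methods [9,22]. The convergence analyses in [8,9,22,24] concern Lipschitz terms that are convex or weakly convex. Zhu, Zhang, Chu and Liao [26] allowed nonconvex $f$ and $g$ and a singular $M$. Their Theorem 1 says that the limit points of a bounded run of their scheme EPALMAL are KKT points. It assumes that $B$ has full row rank and that $\partial f$ and $\partial g$ are bounded on bounded sets. The latter assumption forces $f$ and $g$ to be locally Lipschitz [11, Theorem 1.7.3]. It therefore excludes the sparse model

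$$\min_X\ h(X)+\sum_{i,j}|X_{ij}|^p\quad\text{s.t.}\quad X^TMX=I_q,\qquad 0<p<1. \tag{2}$$

For non-Lipschitz objectives, regularity of the constraints no longer guarantees multipliers [14]. Chen, Guo, Lu and Ye [10] obtain KKT limit points under conditions that couple the constraints with the non-Lipschitz term. The Riemannian smoothing method of [25] gives stationarity relative to the smoothing function, and stronger conclusions under a consistency condition. The closest general results known to us are those of Kruger and Mehlitz [15] and De Marchi, Jia, Kanzow and Mehlitz [12]; see also [3]. There, feasible limit points are shown to be asymptotically stationary, and they are KKT points under *asymptotic regularity*. Conditions of this type are the weakest that turn asymptotic stationarity into the KKT conditions [2].

We show that asymptotic regularity can fail in (2) for every $p\in(0,1)$, but that a suitable algorithm does not need it when $p>1/2$. Our results, under Assumption 1 below, are as follows.

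1. Every limit point of a restarted augmented Lagrangian method is a KKT point if $f$ and $g$ are *admissible* (Theorem 1). Admissibility involves neither $h$ nor the constraints. It holds for all locally Lipschitz functions and for the $\ell_p$, group $\ell_p$ and Schatten-$p$ penalties with $p>1/2$.
2. The matrix $B$ may be arbitrary. The KKT system then has one extra multiplier, which vanishes if $B$ has full row rank. No Kurdyka–Łojasiewicz property is needed, and the iterates stay in a feasible sublevel set.
3. The exponent $1/2$ is sharp, already for (2) with $M=I$. Moreover, Theorem 1 of [26] does not extend to any $p<1$ for the scheme as stated there (Theorem 2).

Several ingredients have precedents. Multiplier safeguarding comes from [1], the use of a feasible reference point from [19], and nonmonotone penalties appear in [4]. The inner step is the proximal linearized step of [6]. The exponent $1/2$ is known from the derivation of KKT conditions at *local minimizers* through lower-order exact penalties [20,23]. That argument does not apply to limits of iterates, since in (2) even a limit of KKT points need not be a KKT point. A related loss of stationarity on low-rank varieties is studied in [17]. Our contribution is a restart rule that overcomes this obstruction, together with its analysis.

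### 1.1 Notations

We stack $X$ and $Y$ into $z=(X;Y)$ and put $\psi(z)=f(X)+g(Y)$. The feasible set of (1) is $\mathcal F$, and the letter $x$ denotes feasible points. Norms are Euclidean or Frobenius norms, and $\dagger$ is the pseudoinverse. We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, and $\delta_{\mathcal M}$ for the indicator function of a set $\mathcal M$.

### 1.2 Organization

Section 2 describes the admissible functions and the feasible set. Section 3 presents the scheme and the main theorem, and Section 4 treats the inner method. Section 5 gives an application and the counterexample, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Assumptions and Preliminaries

### 2.1 Basic Assumptions

**Assumption 1** *(i) The functions $f$ and $g$ are real-valued, continuous and bounded below. (ii) The function $h$ is bounded below and has a locally Lipschitz gradient. (iii) $\mathcal F\ne\emptyset$.*

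These conditions are implied by the hypotheses of [26, Theorem 1].

### 2.2 Preliminaries on Admissible Functions

**Definition 1** A continuous function $F$ is *admissible at* $\bar z$ if it has the following two properties.

**(H)** Near $\bar z$ we have $|F(z)-F(z')|\le\omega(\|z-z'\|)$, where $\omega$ is nondecreasing and $\omega(t)/\sqrt t\to0$ as $t\downarrow0$.

**(C)** There are a compact set $\mathcal K$ and a polyhedral convex cone $\mathcal V$ with $\mathcal K+\mathcal V\subset\partial F(\bar z)$ such that

$$v_j\in\hat\partial F(z_j),\quad (1+\|v_j\|)\|z_j-\bar z\|\to0\quad\Longrightarrow\quad \operatorname{dist}(v_j,\mathcal K+\mathcal V)\to0 .$$

A *cusp profile* is a concave nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ that is $C^1$ on $(0,\infty)$ and satisfies $\theta(0)=0$, $\theta(t)/t\to\infty$ and $\theta(t)/\sqrt t\to0$ as $t\downarrow0$. The main examples are the positive multiples of $t^p$ with $1/2<p<1$.

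**Lemma 1** *The following functions are admissible at every point:*

*a) locally Lipschitz functions;*

*b) $F_0(z)+\sum_i\theta_i(\|D_iz-e_i\|)$, where the sum is finite, $F_0$ is real-valued and convex, the $D_i$ are linear maps, and the $\theta_i$ are cusp profiles;*

*c) $\sum_i\theta(\sigma_i(X))$, where the $\sigma_i(X)$ are the singular values and $\theta$ is a cusp profile.*

*Moreover, if $F_i$ is admissible at $\bar z_i$ for $i=1,2$, then $F_1(z_1)+F_2(z_2)$ is admissible at $(\bar z_1,\bar z_2)$.*

*Proof* See Appendix A.

Item b) includes entrywise, overlapping-group and total-variation penalties. Since admissibility is local, capped penalties such as $\sum_{i,j}\min\{|X_{ij}|^p,1\}$ with $1/2<p<1$ are also admissible.

### 2.3 Preliminaries on the Feasible Set

We use a null-space reduction in the spirit of [13]. Put $E=[A\ \ B]$ and $\hat M=\operatorname{diag}(M,0)$. Choose a basis $[N_1\ N_0]$ of $\ker E$ and a solution $z_0$ of $Ez=C$ such that

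$$N_1^T\hat MN_1=I,\qquad \hat MN_0=0,\qquad N_1^T\hat Mz_0=0 .$$

The last condition is obtained by subtracting $N_1N_1^T\hat Mz_0$ from any solution $z_0$. Define

$$\Delta:=I_q-z_0^T\hat Mz_0 .$$

**Lemma 2** *Suppose $\mathcal F\neq\emptyset$. Then $\Delta=Q^TQ$ for some $Q$ of full row rank, and*

$$\mathcal F=\{z_0+N_1WQ+N_0T:\ W^TW=I,\ T\text{ arbitrary}\}. \tag{3}$$

*In particular, $\mathcal F$ is a closed smooth submanifold. Its normal space at $x=(X;Y)$ is*

$$\mathcal N(x)=\big\{\big(A^T\Lambda+M(2XS+\Xi);\ B^T\Lambda\big):\ S=S^T,\ \Xi\Delta=0\big\}. \tag{4}$$

*If $B$ has full row rank, then $\Delta=I_q$.*

*Proof* See Appendix A. If $\Delta=0$, the term $N_1WQ$ is absent.

We call $x\in\mathcal F$ a *KKT point* if $0\in\partial\psi(x)+\nabla h(x)+\mathcal N(x)$. Equivalently, there are $\Lambda$, $S=S^T$ and $\Xi$ with

$$0\in\partial f(X)+\nabla_Xh(x)+A^T\Lambda+M(2XS+\Xi),\qquad 0\in\partial g(Y)+\nabla_Yh(x)+B^T\Lambda,\qquad \Xi\Delta=0. \tag{5}$$

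If $\Delta$ is nonsingular, then $\Xi=0$ and (5) is exactly the KKT system (13) of [26]. In general $\Xi$ cannot be omitted. For example, take $n=2$, $q=1$, $M=I$, $A=(1,0)$, $B=0$, $C=1$, $f=g=0$ and $h=\|X-(0,1)^T\|^2$. The only feasible $X$ is $(1,0)^T$, and there (5) has no solution with $\Xi=0$.

## 3 Augmented Lagrangian Scheme and Convergence Analysis

### 3.1 Augmented Lagrangian Scheme

We introduce an auxiliary variable $w$ in a manifold $\mathcal M$ and an affine residual $r(z,w)=\mathcal Bz+\mathcal Aw-b$. Either of the following choices may be used.

* If $B$ has full row rank, take the splitting of [26] in rescaled form. Let $\Pi$ be the orthogonal projector onto the range of $M$, and put
$$\mathcal M=\{w:w^T\Pi w=I_q\},\qquad r=\big(AX+BY-C;\ X-(M+I-\Pi)^{-1/2}w\big).$$
* For arbitrary $B$, use (3) and put
$$\mathcal M=\{w=(W,T):W^TW=I\},\qquad r=z-z_0-N_1WQ-N_0T .$$

In both cases, projection onto $\mathcal M$ requires one singular value decomposition. The map $\mathcal B$ is surjective, $\mathcal A$ is injective, and there is an affine map $\vartheta$ with

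$$\{(z,w):w\in\mathcal M,\ r(z,w)=0\}=\{(x,\vartheta(x)):x\in\mathcal F\}. \tag{6}$$

For $u=(z,w)$ with $w\in\mathcal M$, define the *restored point* $R(u)=z-\mathcal B^\dagger r(u)$. By (6), $R(u)\in\mathcal F$ and $w=\vartheta(R(u))$. The augmented Lagrangian is

$$L_\rho(u;\bar\Lambda)=\phi(z)+\delta_{\mathcal M}(w)+\langle\bar\Lambda,r(u)\rangle+\frac\rho2\|r(u)\|^2 .$$

---

**Algorithm 1** (Restarted augmented Lagrangian method)

**Input:** $x^0\in\mathcal F$, $\rho_0\ge1$, $\mu>1$, a compact box containing $\bar\Lambda^0$, and tolerances $\varepsilon(\rho)>0$ with $\varepsilon(\rho)\to0$ as $\rho\to\infty$.

For $k=0,1,2,\dots$:

**Step 1.** Apply Algorithm 2 of Section 4 to $L_{\rho_k}(\cdot\,;\bar\Lambda^k)$, starting from $u^0=(x^k,\vartheta(x^k))$. It produces points $u^j$ and residuals $a^j\in\partial L_{\rho_k}(u^j;\bar\Lambda^k)$. Stop at the first $j\ge1$ for which $\|a^j\|\le\varepsilon(\rho_k)$ or

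$$\phi(R(u^j))\le\phi(x^k)-\rho_k^{-1/3}. \tag{7}$$

**Step 2.** Let $\bar\Lambda^{k+1}$ be the projection of $\bar\Lambda^k+\rho_kr(u^j)$ onto the box.

**Step 3.** If (7) holds, set $x^{k+1}=R(u^j)$ and $\rho_{k+1}=\rho_0$. Otherwise set $x^{k+1}=x^k$ and $\rho_{k+1}=\mu\rho_k$.

---

We call iteration $k$ a *trial at level* $\rho_k$ with *base point* $x^k$. The trial is *accepted* if (7) holds and *rejected* otherwise. A starting point is available from (3).

*Remark 1* The threshold in (7) is motivated as follows. A tangent step of length $\delta$ violates the constraints by $O(\delta^2)$. It therefore incurs a penalty $O(\rho\delta^4)$, which balances a first-order gain at $\delta=\rho^{-1/3}$. Under (H), repairing the violation costs only $o(\delta)$. The algorithm does not need to know $\omega$ or $p$.

### 3.2 Convergence Analysis

**Theorem 1** *Let Assumption 1 hold. Then Algorithm 1 is well defined, and its iterates lie in $\{x\in\mathcal F:\phi(x)\le\phi(x^0)\}$. Let $x^*=(X^*;Y^*)$ be any limit point of $\{x^k\}$.*

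*a) There are points $z_j\to x^*$, feasible points $x_j\to x^*$ and subgradients $v_j\in\hat\partial\psi(z_j)$ with*
$$\operatorname{dist}\big(v_j+\nabla h(x^*),\mathcal N(x_j)\big)\to0 .$$

*b) If $f$ and $g$ satisfy (H) at $X^*$ and $Y^*$, these sequences can be chosen so that*
$$(1+\|v_j\|)\|z_j-x^*\|\to0\qquad\text{and}\qquad\operatorname{dist}\big(v_j+\nabla h(x^*),\mathcal N(x^*)\big)\to0 . \tag{8}$$

*c) If $f$ and $g$ are admissible at $X^*$ and $Y^*$, then $x^*$ is a KKT point of (1) in the sense of (5).*

*Proof* See Appendix B.

Part a) is asymptotic stationarity of the kind obtained in [12,15]. The new conclusions are b) and c). In b) the normal space is fixed at the limit, although the $v_j$ may be unbounded. Limit points exist whenever the feasible sublevel set is bounded.

*Remark 2* Part c) needs some condition beyond (H), even for a linear constraint. The function $g(y)=\operatorname{sign}(y)\min\{|y|^{2/3},1\}$ satisfies (H), but $\partial g(0)=\emptyset$. Under the constraint $y=0$ there is no KKT point.

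## 4 The Inner Method

Fix $\rho$ and $\bar\Lambda$. Write $L_\rho(\cdot\,;\bar\Lambda)=P+H$, where $P(u)=\psi(z)+\delta_{\mathcal M}(w)$ and $H$ is the remaining smooth part.

---

**Algorithm 2** (Proximal linearized step from $u=u^{j-1}$)

1. For $L=\rho,2\rho,4\rho,\dots$, compute
$$u^+\in\arg\min_{u'}\ P(u')+\langle\nabla H(u),u'-u\rangle+\frac L2\|u'-u\|^2,\qquad s=u^+-u, \tag{9}$$
until
$$H(u^+)\le H(u)+\langle\nabla H(u),s\rangle+\frac L4\|s\|^2\quad\text{and}\quad\|\nabla H(u^+)-\nabla H(u)\|\le L\|s\|. \tag{10}$$
2. Set $u^j=u^+$ and $a^j=\nabla H(u^+)-\nabla H(u)-Ls$.

---

Problem (9) separates into a proximal step for $f$, one for $g$, and a projection onto $\mathcal M$. These are the operations used in [26].

The next result is the main estimate. A rejected trial produces an approximately stationary point at a controlled distance from its base point, and the subgradient at that point satisfies a global inequality.

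**Proposition 1** *Let Assumption 1 hold.*

*1) Every trial ends after finitely many evaluations of (9).*

*2) For each $x^*\in\mathcal F$ there are a constant $c_0$ and a function $e(\rho)\to0$ with the following property. Let $\eta\in(0,1]$, and let $\rho$ be sufficiently large, depending on $\eta$. Then every rejected trial at level $\rho$ whose base point is within $\rho^{-1/3}$ of $x^*$ yields $z$, $v$ and $x'\in\mathcal F$ with*

$$\|z-x^*\|+\|x'-x^*\|\le c_0\,e(\rho)/\eta, \tag{11}$$
$$\operatorname{dist}\big(v+\nabla h(z),\mathcal N(x')\big)\le c_0\eta, \tag{12}$$
$$\psi(z')\ge\psi(z)+\langle v,z'-z\rangle-c_0\rho\|z'-z\|^2\quad\text{for all }z'. \tag{13}$$

*If $\psi$ satisfies (H) at $x^*$, one may take $e(\rho)=\rho^{-1/3}$.*

The restarts do not increase the order of the work. Under the assumptions below, the whole run up to level $\rho$ obeys the standard bound for one proximal gradient solve at that level.

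**Proposition 2** *In addition to Assumption 1, suppose that $\phi$ has bounded sublevel sets in $\mathbb R^{(n+m)\times q}$, that $\psi$ satisfies (H) everywhere, and that $\varepsilon(\cdot)\le1$ is nonincreasing. Then the first rejected trial at level $\rho=\rho_0\mu^i$ is completed within $O(\rho/\varepsilon(\rho)^2)$ evaluations of (9) in total.*

Both propositions are proved in Appendix C.

## 5 An Application and a Counterexample

### 5.1 Sparse Eigenvalue Problems

**Corollary 1** *Consider (2) with $1/2<p<1$, $M\succeq0$, $\operatorname{rank}M\ge q$ and $h(X)=\operatorname{tr}(X^TDX)$, where $D\succeq0$. The iterates of Algorithm 1 are bounded. At every limit point $X$ there is a symmetric matrix $S$ with*

$$2(DX+MXS)_{ij}+p\operatorname{sign}(X_{ij})|X_{ij}|^{p-1}=0\qquad\text{whenever }X_{ij}\ne0 .$$

*Moreover, $0\in\hat\partial(\phi+\delta_{\mathcal F})(X)$.*

*Proof* The objective is coercive, and Lemma 1 and Theorem 1 apply with $\Delta=I$. The last claim follows from $\partial f=\hat\partial f$ and $\hat\partial f+\nabla h+\mathcal N\subset\hat\partial(\phi+\delta_{\mathcal F})$. ∎

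If $M\succ0$, any symmetric $D$ can be made positive semidefinite by adding a multiple of $M$. This changes $\phi$ on $\mathcal F$ only by a constant. The corollary thus covers the $\ell_p$ versions of compressed modes and sparse principal component analysis for $1/2<p<1$.

### 5.2 Sharpness

**Theorem 2** *Consider (2) with $n=199$, $q=16$, $M=I$ and any $p\in(0,1)$. There are a feasible matrix $X^*$ and $C^2$ functions $h=h_K$, $K\ge0$, each bounded below and with Lipschitz gradient, such that $X^*$ is not a KKT point for any $K$, and the following statements hold.*

*a) If $p\le1/2$ and $K$ is large, then $X^*$ is the unique global minimizer. Moreover, for some $\eta>0$ there is no KKT point with value below $\phi(X^*)+\eta$.*

*b) If $K$ is large, then Algorithm 2 of [26] has a run that converges to $X^*$ and in which every iterate is an exact local minimizer of its subproblem.*

*c) If $K=0$, then $X^*$ is a limit of local minimizers that are KKT points.*

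*Proof* See Appendix D.

By a), no feasible descent method can guarantee KKT limit points for $p\le1/2$. In particular, $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in Theorem 1 c).

By c), the point $X^*$ is asymptotically stationary but not a KKT point. Hence asymptotic regularity fails there for every $p\in(0,1)$. Nevertheless, Theorem 1 shows that Algorithm 1 cannot accumulate at $X^*$ when $p>1/2$.

Part b) concerns the scheme as it appears in [26, Theorem 1], where any point passing the residual test may be selected. We make no claim about the trajectory of the particular inner solver used in that paper.

## 6 Conclusions

With penalty restarts, KKT limit points can be guaranteed for admissible non-Lipschitz objectives without a qualification condition. The rank assumption on $B$ can be dropped if the multiplier $\Xi$ in (5) is allowed. Among the entrywise $\ell_p$ penalties with $0<p<1$, the guarantee holds in all dimensions exactly when $p>1/2$. The results concern limit points and exact proximal steps. Convergence of the whole sequence and numerical performance are not addressed here.

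## Appendix A Proofs of Lemmas 1 and 2

*Proof of Lemma 1* The assertion on separable sums holds because both subdifferentials of such a sum are Cartesian products.

a) Take $\mathcal K=\partial F(\bar z)$ and $\mathcal V=\{0\}$. Nearby Fréchet subgradients are bounded, and their limits lie in $\mathcal K$. Property (H) is clear.

b) A cusp profile is subadditive and nondecreasing, so $|\theta(t)-\theta(t')|\le\theta(|t-t'|)$. This gives (H).

Let $I=\{i:D_i\bar z=e_i\}$, and let $\mathcal V$ be the sum of the ranges of $D_i^T$ over $i\in I$. Write $F=G+F_I$, where $F_I$ collects the terms indexed by $I$. Near $\bar z$, the function $G$ is convex plus $C^1$. Put $\mathcal K=\partial G(\bar z)=\hat\partial G(\bar z)$. Since $\theta_i(t)/t\to\infty$, we have $\mathcal V\subset\hat\partial F_I(\bar z)$. Hence $\mathcal K+\mathcal V\subset\hat\partial F(\bar z)$.

Now let $v\in\hat\partial F(z)$ with $z$ near $\bar z$. The function $F_I$ is constant along $\mathcal V^\perp$, so

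$$\langle v,d\rangle\le G'(z;d)=\max_{y\in\partial G(z)}\langle y,d\rangle\qquad(d\in\mathcal V^\perp).$$

By separation, $v\in\partial G(z)+\mathcal V$. Property (C) follows because $\partial G$ is locally bounded and has a closed graph.

c) Singular values are Lipschitz functions, which gives (H). We use the following formula of Lewis and Sendov [18, Theorem 7.1]. For an absolutely symmetric function $F_0$, the Fréchet subgradients of $F_0\circ\sigma$ at $X$ are the matrices $U\operatorname{Diag}(y)V^T$, where $y\in\hat\partial F_0(\sigma(X))$ and $X=U\operatorname{Diag}(\sigma(X))V^T$ is any singular value decomposition.

Let $\bar X$ have rank $k$. For $X$ near $\bar X$, let $\Pi_L(X)$ and $\Pi_R(X)$ be the orthogonal projectors onto the complements of the leading $k$ left and right singular vectors. They are smooth because of the gap after the $k$th singular value. The formula shows that each $v\in\hat\partial F(X)$ satisfies

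$$v=\Gamma(X)+\Pi_L(X)\,v\,\Pi_R(X),\qquad\Gamma(X)=\sum_{i\le k}\theta'(\sigma_i(X))U_iV_i^T,$$

where $\Gamma$ is continuous near $\bar X$.

Take $\mathcal K=\{\Gamma(\bar X)\}$ and $\mathcal V=\{\Pi_L(\bar X)Z\Pi_R(\bar X):Z\text{ arbitrary}\}$. The Fréchet subdifferential of $\theta(|\cdot|)$ at $0$ is $\mathbb R$, so the same formula gives $\hat\partial F(\bar X)=\mathcal K+\mathcal V$. Finally,

$$\operatorname{dist}(v,\mathcal K+\mathcal V)\le\|\Gamma(X)-\Gamma(\bar X)\|+O(\|v\|\,\|X-\bar X\|),$$

which proves (C). ∎

*Proof of Lemma 2* The solutions of $Ez=C$ are $z=z_0+N_1U+N_0T$. For these, $z^T\hat Mz=z_0^T\hat Mz_0+U^TU$, so feasibility means $U^TU=\Delta$. Hence $\Delta=Q^TQ$ with $Q$ of full row rank.

If $U^TU=Q^TQ$, then $\ker U=\ker Q$. Thus $U=WQ$ with $W=UQ^\dagger$, and $W^TW=I$. The converse is immediate, which proves (3). The affine map in (3) is injective, so $\mathcal F$ is a closed smooth submanifold.

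The normal space of the Stiefel manifold at $W$ is $\{WS':S'=S'^T\}$. Consequently, $V\in\mathcal N(x)$ if and only if

$$N_0^TV=0\quad\text{and}\quad N_1^TVQ^T=WS'\quad\text{for some symmetric }S'. \tag{14}$$

Since $N_1^T\hat Mx=WQ$, every matrix $E^T\Lambda+\hat M(2xS+\hat\Xi)$ with $S=S^T$ and $\hat\Xi Q^T=0$ satisfies (14).

Conversely, let $V$ satisfy (14), and put

$$2S=Q^\dagger S'(Q^\dagger)^T,\qquad\hat\Xi=N_1(N_1^TV-2WQS).$$

Then $\hat\Xi Q^T=0$. Both $N_0^T$ and $N_1^T$ annihilate $V-\hat M(2xS+\hat\Xi)$, so this matrix equals $E^T\Lambda$ for some $\Lambda$. Only the upper block $\Xi$ of $\hat\Xi$ enters $\hat M\hat\Xi$, and $\Xi Q^T=0$ is equivalent to $\Xi\Delta=0$. This proves (4).

If $B$ has full row rank, every vector in $\mathbb R^n$ is the upper block of a vector in $\ker E$. The columns of $\hat Mz_0$ are orthogonal to $\ker E$ and have zero lower block. Hence $\hat Mz_0=0$ and $\Delta=I$. ∎

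## Appendix B Proof of Theorem 1

We use Proposition 1, whose proof does not depend on this appendix. Its first part shows that the algorithm is well defined. By construction, the $x^k$ are feasible and $\phi(x^k)$ is nonincreasing.

**Rejected trials near $x^*$.** We claim that for every level $\rho=\rho_0\mu^i$ there are rejected trials at level $\rho$ with base points arbitrarily close to $x^*$.

Suppose first that only finitely many trials are accepted. Then the final base point is $x^*$, and all levels are tried and rejected there.

Otherwise, the run splits into infinitely many finite *cycles*. Each cycle has one base point, starts at level $\rho_0$, and ends with an acceptance. An acceptance at a level at most $\rho$ lowers $\phi$ by at least $\rho^{-1/3}$, so this happens only finitely often. Hence all but finitely many cycles contain a rejected trial at level $\rho$. Since $x^*$ is a limit point of the base points of the cycles, the claim follows.

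Thus, for each $\eta\in(0,1]$ and every sufficiently large level $\rho$, there are $z,v,x'$ satisfying (11)–(13). By (13), $v\in\hat\partial\psi(z)$.

**Part a).** Take $\eta=1/j$, and then take a level so large that the right side of (11) is at most $1/j$. The assertion follows from (12) and the continuity of $\nabla h$.

**Part b).** Here $\psi$ satisfies (H) at $x^*$ with some modulus $\omega$. Fix $\eta$, put $\delta=\rho^{-1/3}$, and let $\rho\to\infty$ through the levels. By (11), $z\to x^*$.

Fix $\sigma\in(0,1]$. If $v\neq0$, apply (13) with $z'=z+tv/\|v\|$ and $t=\sigma\delta^2$. For large $\rho$ this gives $t\|v\|\le\omega(t)+c_0\rho t^2$. Multiplying by $\delta/t$, we obtain

$$\delta\|v\|\le\frac1{\sqrt\sigma}\,\frac{\omega(t)}{\sqrt t}+c_0\sigma .$$

Letting $\rho\to\infty$ and then $\sigma\downarrow0$ shows that $\delta\|v\|\to0$. By (11) with $e(\rho)=\delta$,

$$(1+\|v\|)\big(\|z-x^*\|+\|x'-x^*\|\big)\le c_0(\delta+\delta\|v\|)/\eta\to0. \tag{15}$$

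For $\eta=1/j$, choose a level at which the left side of (15) is at most $1/j$. Denote the resulting triple by $z_j,v_j,x_j$.

Since $\mathcal F$ is a smooth submanifold, the orthogonal projector onto its tangent space is Lipschitz near $x^*$. Therefore

$$\operatorname{dist}\big(v_j+\nabla h(z_j),\mathcal N(x^*)\big)\le c_0/j+O\big((1+\|v_j\|)\|x_j-x^*\|\big)\to0 .$$

Together with $\nabla h(z_j)\to\nabla h(x^*)$, this proves (8).

**Part c).** By Lemma 1, $\psi$ is admissible at $x^*$. Let $\mathcal K$ and $\mathcal V$ be as in (C). The first relation in (8) gives $\operatorname{dist}(v_j,\mathcal K+\mathcal V)\to0$. The second then shows that $-\nabla h(x^*)$ lies in the closure of $\mathcal K+\mathcal V+\mathcal N(x^*)$.

This set is the sum of a compact set and a polyhedral cone, so it is closed. Since $\mathcal K+\mathcal V\subset\partial\psi(x^*)$, we conclude that $0\in\partial\psi(x^*)+\nabla h(x^*)+\mathcal N(x^*)$. ∎

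## Appendix C Proofs of Propositions 1 and 2

Write $\Phi=L_\rho(\cdot\,;\bar\Lambda)$. We first record three facts about a step from a point $u=(z,w)$ with $w\in\mathcal M$.

First, problem (9) has a solution because $P$ is lower semicontinuous and bounded below. Comparison with $u'=u$ shows that every candidate with $L\ge\rho$ satisfies

$$\|s\|\le\frac{2\|\nabla H(u)\|}{\rho}+\sqrt{\frac{2(\psi(z)-\inf\psi)}{\rho}} . \tag{16}$$

If $\nabla H$ is $\ell$-Lipschitz on a ball containing $u$ and all candidates, then (10) holds once $L\ge2\ell$. The search therefore ends with $L\le\max\{\rho,4\ell\}$.

Second, (10) gives $\|a^j\|\le2L\|s\|$. Combining (9) and (10), we obtain

$$\Phi(u^{j-1})-\Phi(u^j)\ge\frac L4\|s\|^2\ge\max\Big\{\frac{\|a^j\|\,\|s\|}{8},\ \frac{\|a^j\|^2}{16L}\Big\}. \tag{17}$$

Third, write $u^j=(z^+,w^+)$ and $(v,\xi)=-\nabla H(u)-Ls$. Minimality in (9) shows that $\xi$ is normal to $\mathcal M$ at $w^+$ and that

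$$\psi(z')\ge\psi(z^+)+\langle v,z'-z^+\rangle-\frac L2\|z'-z^+\|^2\quad\text{for all }z'. \tag{18}$$

With $\lambda=\bar\Lambda+\rho r(u^j)$, the residual is

$$a^j=\big(v+\nabla h(z^+)+\mathcal B^T\lambda,\ \ \xi+\mathcal A^T\lambda\big). \tag{19}$$

*Proof of Proposition 1* 1) Suppose a trial never ends. Then $\|a^j\|>\varepsilon(\rho)$ for all $j$. Since $\Phi\ge\inf\phi-\|\bar\Lambda\|^2/(2\rho)$, the first bound in (17) shows that the iterates have finite total length. They are therefore bounded, and by (16) so are all candidates and all values of $L$. The second bound in (17) now gives $a^j\to0$, a contradiction.

2) Put $u^*=(x^*,\vartheta(x^*))$ and $\delta=\rho^{-1/3}$. Fix a closed ball about $x^*$, contained in the neighborhood in (H) if (H) is assumed. Let $\omega_\phi$ be the modulus of continuity of $\phi$ on this ball. Choose $\varrho>0$ such that $z$ and $R(u)$ lie in the ball whenever $\|u-u^*\|\le\varrho$. Below, $c$ denotes constants independent of $\rho$, $\eta$, the base point $x$, and $\bar\Lambda$ in the box.

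*Cost of restoration.* Let $\|u-u^*\|\le\varrho$ and $w\in\mathcal M$. Then $t=\|r(u)\|$ is bounded by a constant $t_0$, and

$$\phi(R(u))-\Phi(u)\le e_0(\rho):=\sup_{0\le t\le t_0}\Big[\omega_\phi(ct)+ct-\frac\rho2t^2\Big]. \tag{20}$$

Uniform continuity gives $e_0(\rho)\to0$. Under (H), the bracket is at most $c\sqrt t-\rho t^2/2$, so $e_0(\rho)\le c\delta$. Put $e(\rho)=\delta+e_0(\rho)$. Under (H), this can be replaced by $\delta$ after enlarging $c_0$.

*Length of one step.* Suppose $\|u-u^*\|\le\varrho/2$ and $\Phi(u)\le\phi(x)$. Then $\rho\|r(u)\|^2\le c$, so $\|\nabla H(u)\|\le c\sqrt\rho$. By (16), every candidate step has length at most $c\rho^{-1/2}$, which is below $\varrho/2$ for large $\rho$. The gradient $\nabla H$ is $c\rho$-Lipschitz on the ball of radius $\varrho$ about $u^*$. Hence the search ends with $L\le c\rho$.

*Length of the trial.* Take $\rho$ so large that $\varepsilon(\rho)\le\eta$. Since the trial is rejected, there is a first index $j\ge1$ with $\|a^j\|\le\eta$. We have $\|u^0-u^*\|\le c\delta$ and $\Phi(u^0)=\phi(x)$. We show by induction that

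$$\|u^i-u^0\|\le8e(\rho)/\eta\qquad(0\le i<j). \tag{21}$$

The case $i=0$ is trivial. Suppose (21) holds for $i-1$, where $1\le i<j$. For large $\rho$, the point $u^{i-1}$ is within $\varrho/2$ of $u^*$, so $u^i$ is within $\varrho$. Test (7) fails at $u^i$, and therefore (20) gives $\Phi(u^i)>\phi(x)-e(\rho)$. All residuals up to index $i$ exceed $\eta$. Summing (17), we obtain

$$\frac\eta8\|u^i-u^0\|\le\Phi(u^0)-\Phi(u^i)<e(\rho),$$

which proves (21). The step from $u^{j-1}$ to $u^j$ has length at most $c\rho^{-1/2}$. Hence $\|u^j-u^*\|\le ce(\rho)/\eta$.

*Conclusion.* Write $u^j=(z,w)$, put $x'=R(u^j)$, and take $v$ from (18). Since $R$ is affine and $R(u^*)=x^*$, we obtain (11). Inequality (13) follows from (18) and $L\le c\rho$.

Let $d$ be a unit tangent vector to $\mathcal F$ at $x'$, and let $d_w$ be its image under the linear part of $\vartheta$. By (6), $d_w$ is tangent to $\mathcal M$ at $\vartheta(x')=w$, and $\mathcal Bd+\mathcal Ad_w=0$. Pairing (19) with $(d,d_w)$ eliminates both $\lambda$ and $\xi$:

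$$|\langle v+\nabla h(z),d\rangle|=|\langle a^j,(d,d_w)\rangle|\le c\eta .$$

This proves (12). ∎

*Proof of Proposition 2* Every inner iterate satisfies $\Phi(u)\le\phi(x^0)$. This bounds $z$ and $r(u)$ uniformly. It also bounds $w$, because $\mathcal A$ is injective. On compact sets $\phi$ is Hölder continuous with exponent $1/2$. The estimates above therefore hold with uniform constants: at level $\rho'$ we have $L\le c\rho'$ and $\phi(R(u))-\Phi(u)\le c(\rho')^{-1/3}$. In particular, each step needs $O(1)$ evaluations of (9).

Consider a trial at a level $\rho'\le\rho$. Before its last step, $\Phi$ has decreased by at most $c(\rho')^{-1/3}$, since (7) has failed. By (17), each of these steps decreases $\Phi$ by at least $\varepsilon(\rho)^2/(c\rho')$. The trial thus costs at most $c(\rho')^{2/3}/\varepsilon(\rho)^2$ evaluations.

The levels grow geometrically, so the same bound holds for a whole cycle ending at level $\rho'$. Such a cycle lowers $\phi$ by at least $(\rho')^{-1/3}$. Its cost is therefore at most $c\rho/\varepsilon(\rho)^2$ times its decrease. These decreases sum to at most $\phi(x^0)-\inf\phi$. The final sequence of rejected trials up to level $\rho$ adds at most $c\rho^{2/3}/\varepsilon(\rho)^2$ evaluations. ∎

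## Appendix D Proof of Theorem 2

We encode a point–line configuration with a double root in the zero pattern of an orthonormal frame. Encoding equations by incidences is a classical idea; see [21].

**The matrix $X^*$.** Define $\Theta^*\in\mathbb R^{3\times16}$ as follows. Columns $1,\dots,7$, called *points*, all equal $(1,1,1)^T$. The other nine columns, called *lines*, correspond to the nine sets in the table. A line is *incident* to the points in its set.

| Column of $\Theta^*$ | One line for each of the sets |
|---|---|
| $(1,-1,0)^T$ | $\{1,5\}$, $\{2,4,6\}$, $\{3,7\}$ |
| $(1,0,-1)^T$ | $\{1,4\}$, $\{2,5,7\}$, $\{3,6\}$ |
| $(0,1,-1)^T$ | $\{1,6,7\}$, $\{4,5\}$ |
| $(2,-1,-1)^T$ (column 16) | $\{1,2,3\}$ |

Of the $120$ pairs of columns, $22$ are incident pairs. For $\Theta$ near $\Theta^*$, define $\Psi(\Theta)\in\mathbb R^{199\times16}$ in two steps. For each of the other $98$ pairs $i<j$, append two rows whose entries in columns $(i,j)$ are

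$$(1,\,4)\qquad\text{and}\qquad(1,\,-4-\langle\Theta_i,\Theta_j\rangle),$$

with zeros elsewhere. Then normalize all columns.

The displayed entries are nonzero because $|\langle\Theta_i^*,\Theta_j^*\rangle|\le3$ for $i\ne j$. Nonincident columns of $\Psi(\Theta)$ are orthogonal. For an incident pair, the inner product is $\langle\Theta_i,\Theta_j\rangle$ divided by the normalizing factors. Hence $X^*=\Psi(\Theta^*)$ is feasible.

Let $\Omega$ be the support of $X^*$, let $\mathcal L$ be the space of matrices supported in $\Omega$, and put $\nu(X)=\sum_{(i,j)\notin\Omega}|X_{ij}|$.

**The double root.** For $X$ near $X^*$ and $1\le i\le7$, define

$$\alpha_i=\frac{X_{2i}X_{11}}{X_{1i}X_{21}},\qquad\beta_i=\frac{X_{3i}X_{11}}{X_{1i}X_{31}},\qquad\gamma=\frac{X_{2,16}X_{21}}{X_{3,16}X_{31}},\qquad\chi=\alpha_2-1 .$$

At $X^*$, all $\alpha_i$, $\beta_i$ and $\gamma$ equal $1$.

Let $X$ be feasible and near $X^*$. In the inner product of an incident pair, the terms containing an entry outside $\Omega$ sum to $O(\nu)$. These include all terms from appended rows. Consequently, up to $O(\nu)$, lines of the first type equate the $\alpha_i$ of their points, lines of the second type equate the $\beta_i$, and lines of the third type equate the ratios $\alpha_i/\beta_i$.

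Put $t=\alpha_2$. Since $\alpha_1=\beta_1=1$, the pairs $(\alpha_i,\beta_i)$ for $i=1,\dots,7$ are, up to $O(\nu)$,

$$(1,1),\quad(t,t^{-1}),\quad(t^{-1},t),\quad(t,1),\quad(1,t^{-1}),\quad(t,t),\quad(t^{-1},t^{-1}). \tag{22}$$

Column 16 gives $\gamma(\alpha_i-1)+(\beta_i-1)=O(\nu)$ for $i=2,3$. Adding and subtracting these two relations yields

$$(\gamma+1)(t+t^{-1}-2)=O(\nu),\qquad(\gamma-1)(t-t^{-1})=O(\nu).$$

Hence there are $\kappa,c>0$ such that, for all feasible $X$ near $X^*$,

$$\kappa|\chi|\le\sqrt\nu\qquad\text{and}\qquad|\gamma-1|\,|\chi|\le c\nu . \tag{23}$$

**A direction in the linearized constraints.** Let $\Theta(t)$ have the points $(1,\alpha_i,\beta_i)^T$ given exactly by (22). For the first three types of line, use $(\alpha_i,-1,0)^T$, $(\beta_i,0,-1)^T$ and $(0,1,-\alpha_i/\beta_i)^T$ respectively, where $i$ is any incident point. Leave column 16 unchanged.

All incident pairs are then orthogonal except $(2,16)$ and $(3,16)$. Their inner products equal $2-t-t^{-1}=O((t-1)^2)$. Therefore

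$$Z=\frac{d}{dt}\Psi(\Theta(t))\Big|_{t=1}$$

belongs to $\mathcal L$, is tangent to the Stiefel manifold at $X^*$, and satisfies $\langle\nabla\chi(X^*),Z\rangle=1$.

**The objective.** Let $\zeta$ be a piecewise polynomial $C^2$ cutoff function that is supported in a small neighborhood of $X^*$ and equals $1$ near $X^*$. Define

$$h_K(X)=\zeta(X)\Big(\kappa\chi(X)-\sum_{(i,j)\in\Omega}|X_{ij}|^p\Big)+K\|X-X^*\|^2 .$$

This function is $C^2$, is bounded below, and has a Lipschitz gradient. We have $\phi(X^*)=0$, and near $X^*$,

$$\phi(X)=\kappa\chi+\sum_{(i,j)\notin\Omega}|X_{ij}|^p+K\|X-X^*\|^2\ \ge\ \kappa\chi+\nu^p+K\|X-X^*\|^2 . \tag{24}$$

Moreover, $\partial f(X^*)+\nabla h_K(X^*)=\kappa\nabla\chi(X^*)+\mathcal L^\perp$. Every element of this set has inner product $\kappa$ with the tangent vector $Z$. Hence $X^*$ is not a KKT point.

The function $\phi$ is definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the Kurdyka–Łojasiewicz property [5]. Thus Assumption 1 of [26] fails only through the unboundedness of $\partial f$.

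**Part a).** For $p\le1/2$ and $\nu\le1$, we have $\nu^p\ge\sqrt\nu$. By (23) and (24), $\phi\ge K\|X-X^*\|^2$ on a feasible neighborhood of $X^*$ that does not depend on $K$. For large $K$, compactness gives $\phi>0$ on the rest of $\mathcal F$. So $X^*$ is the unique global minimizer.

Since $\partial f=\hat\partial f$, every KKT point is a critical point of $\phi+\delta_{\mathcal F}$. A definable lower semicontinuous function has finitely many critical values [5, Corollary 9]. The value $0$ is attained on $\mathcal F$ only at $X^*$, which is not a KKT point. This gives the required $\eta$.

**Part b).** On $\mathcal F\cap\mathcal L$ near $X^*$, (23) gives $\chi=0$. For any $p$ and large $K$, it follows as above that $X^*$ is the unique minimizer of $\phi$ on $\mathcal F\cap\mathcal L$.

Up to a positive factor, the subproblems in [26] minimize

$$\phi(X)+\langle\bar\Lambda,X-G\rangle+\frac\rho2\|X-G\|^2\qquad\text{subject to }G^TG=I,$$

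with $\bar\Lambda$ in a fixed box. Let $(X^k,G^k)$ be a global minimizer under the additional restriction $X\in\mathcal L$. It exists by coercivity.

Near $(X^k,G^k)$, replacing $X$ by its projection onto $\mathcal L$ lowers $f$ by at least $\nu^p$ and changes the smooth terms by $O(\nu)$. Therefore $(X^k,G^k)$ is a local minimizer of the unrestricted subproblem. It passes the test (11) of [26] with zero residual.

Comparison with $(X^*,X^*)$ shows that the subproblem value at $(X^k,G^k)$ is at most $0$. If the penalties tend to infinity, this forces $X^k-G^k\to0$. If they stay bounded, the update rule of [26] forces geometric decrease of $X^k-G^k$ from some index on. In either case $\{X^k\}$ is bounded, and each of its limit points lies in $\mathcal F\cap\mathcal L$ and has $\phi\le0$. Hence $X^k\to X^*$.

**Part c).** Take $\tau\ne1$ close to $1$. Replace column 16 of $\Theta^*$ by $(1+\tau,-\tau,-1)^T$ and apply $\Psi$. The resulting matrix $X_\tau$ is feasible and has support $\Omega$. It satisfies $\chi=0$ and $\gamma=\tau$, and $X_\tau\to X^*$ as $\tau\to1$.

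By (23), $|\chi|\le c_\tau\nu$ on $\mathcal F$ near $X_\tau$. With $K=0$, (24) then shows that $X_\tau$ is a local minimizer.

Consider a smooth feasible curve through $X_\tau$ whose initial velocity lies in $\mathcal L$. Along it, $\nu$ vanishes to second order, and hence so does $\chi$. Thus $\nabla\chi(X_\tau)$ is orthogonal to the intersection of $\mathcal L$ with the tangent space. Equivalently, $\nabla\chi(X_\tau)\in\mathcal L^\perp+\mathcal N(X_\tau)$. Since $\partial f(X_\tau)+\nabla h_0(X_\tau)=\kappa\nabla\chi(X_\tau)+\mathcal L^\perp$, the matrix $X_\tau$ is a KKT point. ∎
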